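\documentclass[times,sort&compress,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\var}{var}

\begin{document}
\begin{frontmatter}

\title{How far uniformly weighted fusion clustering can go beyond marginal screening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The COSCI procedure of Banerjee, Mukherjee and Radchenko retains a feature when its univariate convex clustering tree contains a large merge. Its authors suggested the Euclidean fusion criterion as a way to find clusters that such marginal screening misses. We show that, with uniform weights, the gain is limited to a constant that does not depend on the dimension, and we find this constant. Suppose that every COSCI score is at most $\alpha$, and that at penalty weight $\lambda$ every Euclidean cluster holds at least a fraction $m>\alpha$ of the data. Then the whole sample is fused at weight $3\lambda/\sqrt{2(1-\alpha^2/m^2)}$. This holds for every data matrix. For two clusters of equal size, $3/\sqrt2$ improves to $\sqrt3$. Over all smooth sign-invariant fusion norms the two constants become $6$ and $4$. Examples with $n$ observations and $O(\ln n)$ features show that none of the four constants can be lowered. For independent, identically distributed observations with $p$ unimodal marginals, $\ln p=o(n)$, and two clusters of nearly equal size, the best asymptotic constant for the Euclidean criterion is $\sqrt7/2$.
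\end{abstract}

\end{frontmatter}

\section{Introduction}

A screening rule that examines one feature at a time may discard features that are informative jointly. Banerjee, Mukherjee and Radchenko \cite{BMR} introduced a rule of this kind, called COSCI. It runs univariate convex clustering on each feature and scores the feature by the size of the largest merge in the resulting tree. Their theory bounds the scores of the noise features. They end by proposing the Euclidean fusion criterion, which does not separate across coordinates, as a tool for finding clusters among marginally unimodal features. We determine how much can be gained in this way.

A small example shows that there is a gain. Spread half of the observations evenly on the segment from $(-1,1/2)$ to $(0,1/2)$, and obtain the other half by exchanging the two coordinates. After a suitable, arbitrarily small perturbation, both features have the smallest possible score, $1/n$. Yet the Euclidean criterion returns the two segments for all penalty weights between about $1$ and $\sqrt2$.

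The ratio of the endpoints of such a window is a scale-free measure of the margin with which a clustering is found. One might expect it to grow with the number of features, because the criterion can pool many weak signals. We prove that it stays bounded. When all the scores are small compared with the sizes of the clusters, the ratio is at most about $3/\sqrt2$, whatever the dimension, the number of clusters and the dependence among the features. It follows that, if the Euclidean criterion finds a partition into large clusters, then moving the cluster means apart by this same factor makes COSCI retain a feature.

Table~\ref{tab} lists the constants that we obtain. Each is matched by a construction. The proofs also give a sharp, distribution-free lower bound on the score of a feature that separates two halves of the sample.

\begin{table}[h]
\centering
\caption{Best possible bounds on the ratio of the endpoints of the window, in the limit $\alpha/m\to0$. Here $\alpha$ bounds the scores, and every cluster holds at least a fraction $m$ of the data. The last row is for random samples with $n\to\infty$ and $\ln p=o(n)$.}\label{tab}
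\medskip
\begin{tabular}{llcc}
\toprule
Condition on each feature & Clusters & Euclidean norm & Smooth sign-invariant norms\\
\midrule
COSCI score $\le\alpha$ & any number & $3/\sqrt2\approx2.12$ & $6$\\
COSCI score $\le\alpha$ & two, equal & $\sqrt3\approx1.73$ & $4$\\
Score without mass cut-off $\le\alpha$ & any number & $\sqrt3$ & $4$\\
Unimodal distribution & two, nearly equal & $\sqrt7/2\approx1.32$ & not determined\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Relation to earlier work}

Convex clustering goes back to \cite{PDSD,LOL,HJBV}. Radchenko and Mukherjee \cite{RM} developed the large sample theory of the univariate path, on which \cite{BMR} builds. The selection guarantee in \cite{BMR} assumes that the population version of this path splits every signal feature. The screening methods of \cite{CH,WAS} rest on a similar premise, that informative features are marginally multimodal. We study what the multivariate criterion can do when such premises fail.

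For the Euclidean criterion, Panahi et al.\ \cite{PDJB} and Sun et al.\ \cite{STY} give windows of penalty weights on which well separated groups are recovered. The work closest to ours is that of Dunlap and Mourrat \cite{DM}. They characterize the window and prove that it can be empty for two disjoint balls. They also show, as do Nguyen and Mamitsuka \cite{NM}, that distinct clusters lie in disjoint balls. For two clusters, applying such results coordinate by coordinate bounds the ratio in Table~\ref{tab} by $\sqrt p$. We know of no earlier dimension-free comparison between the multivariate path and the marginal trees.

Three of our tools are known. The description of clusters by bounded antisymmetric arrays (Lemma~\ref{lem:flow}) is due to Chiquet et al.\ \cite{CGR}; see also \cite{JVZ,DM}. The formula for the univariate centroids comes from \cite{HJBV}. The moment inequality in Lemma~\ref{lem:seven} is a special case of the tail risk bounds for unimodal distributions studied in \cite{LSWY,BKV}. We include short proofs of all three. The main new step is Lemma~\ref{lem:entry}, which uses the spread of a set of observations to bound the time they need to enter a large marginal cluster.

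\subsection{Outline}

Section~\ref{sec2} contains the deterministic bounds and the matching examples. Section~\ref{sec3} treats random samples with unimodal marginals, and Section~\ref{sec4} lists what remains open. The proofs are in the Appendix.

\section{Setting and main results}\label{sec2}

Let $x_1,\ldots,x_n\in\mathbb R^p$ be the observations, where $n\ge2$, and let $\Omega=\{1,\ldots,n\}$. A nonempty set $A\subset\Omega$ has mass $\mu(A)=|A|/n$ and mean $\bar x_A$.

\medskip\noindent\textit{Marginal scores.} Sort the values of one feature and start from singletons. At each step, merge the adjacent clusters $C<C'$ that minimize
\begin{equation}\label{eq:time}
(\bar x_{C'}-\bar x_C)/\{\mu(C)+\mu(C')\}.
\end{equation}
Ties may be broken in any way. For a cut-off $\theta\in[0,1)$, the score of feature $j$ is
\[
S_j^\theta=\max\bigl\{\mu(C)\wedge\mu(C') : C\text{ and }C'\text{ are merged, and }\mu(C)+\mu(C')\ge\theta\bigr\}.
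\]
Algorithm~1 of \cite{BMR} computes $S_j^{1/2}$ and retains the features for which it reaches a threshold. The score $S_j^0$ counts all merges, so $S_j^{1/2}\le S_j^0$.

\medskip\noindent\textit{Multivariate criterion.} We call a norm $N$ on $\mathbb R^p$ \emph{admissible} if it is invariant under sign changes of the coordinates and differentiable away from the origin. The $\ell_q$ norms with $1<q<\infty$ are admissible, also with positive feature weights. Given $\lambda>0$, let $c_1,\ldots,c_n\in\mathbb R^p$ be the unique minimizer of
\begin{equation}\label{eq:crit}
\sum_{i=1}^n\|x_i-c_i\|_2^2+\frac{2\lambda}{n}\sum_{i<k}N(c_i-c_k).
\end{equation}
The \emph{clusters at $\lambda$} are the level sets of $i\mapsto c_i$. A set is \emph{fused at $\lambda$} if it lies within one cluster.

\subsection{Upper bounds: Large clusters must fuse}

\begin{theorem}\label{thm1}
Let $0<\alpha<m$, and suppose that $S_j^\theta\le\alpha$ for all $j$. Let $U$ be a union of clusters at $\lambda$, each of mass at least $m$, and suppose that $M=\mu(U)>\theta$. Put
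\[
\Gamma=\frac{2M-\theta}{(M-\theta)(1-\alpha^2/m^2)}.
\]
Then $U$ is fused at $\kappa\lambda$, where
\begin{equation}\label{eq:kappa}
\kappa=\frac{2-M}{M}\sqrt{\frac{3\Gamma}{2}}\quad\text{for the Euclidean norm},\qquad
\kappa=\frac{2-M}{M}\,2\Gamma\quad\text{for any admissible norm}.
\end{equation}
\end{theorem}

Nothing is assumed about the clusters outside $U$, which may be singletons. With $M=1$, the choices $\theta=1/2$ and $\theta=0$ give the first and third rows of Table~\ref{tab}. The Euclidean criterion is invariant under rotations, so for that norm it is enough that the scores be small in some orthonormal basis.

The first corollary restates the theorem in terms of signal strength.

\begin{corollary}\label{cor1}
Suppose that at some $\lambda$ there are at least two clusters, all of mass at least $m>\alpha>0$. Let $\kappa$ be given by \eqref{eq:kappa} with $M=1$. Multiply the cluster means by $\kappa$, leaving the deviations from the cluster means unchanged. Then some feature of the new data has $S_j^\theta>\alpha$.
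\end{corollary}

For two halves of the sample, the cut-off $1/2$ costs nothing. Write $v_j(A)$ for the average of $(x_{ij}-\bar x_{Aj})^2$ over $i\in A$, and $s_j(A)$ for the average of $|x_{ij}-\bar x_{Aj}|$.

\begin{corollary}\label{cor2}
Let $A$ and $B$ partition $\Omega$ into sets of mass $1/2$, and let $\delta=\bar x_A-\bar x_B$. Every feature with $\delta_j\ne0$ satisfies
\begin{equation}\label{eq:score}
\bigl(S_j^{1/2}\bigr)^2\ \ge\ \frac14-\min\left\{\frac{3\{v_j(A)+v_j(B)\}}{\delta_j^2},\ \frac{s_j(A)+s_j(B)}{|\delta_j|}\right\}.
\end{equation}
If $A$ and $B$ are the clusters at $\lambda$, and $S_j^{1/2}\le\alpha<1/2$ for all $j$, then $\Omega$ is fused at $\lambda\sqrt{3/(1-4\alpha^2)}$ for the Euclidean norm, and at $4\lambda/(1-4\alpha^2)$ for any admissible norm.
\end{corollary}

By \eqref{eq:score}, COSCI with threshold $\alpha$ retains every feature for which some split into halves explains at least a fraction $6/(7-4\alpha^2)$ of the variance. Unlike the assumption on the population procedure in Corollary~1 of \cite{BMR}, this condition involves only sample moments.

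\subsection{Lower bounds: The constants are optimal}

\begin{theorem}\label{thm2}
Fix $\eta\in(0,1/2)$, an odd integer $L\ge3$ and $\theta\in[0,1)$. Let $K\ge2$ be any integer if $\theta=0$, and any sufficiently large integer if $\theta>0$. Put $m=1/K$ and $\alpha=m/L$, and let $\kappa$ be the Euclidean constant in \eqref{eq:kappa} with $M=1$. For all large $n$ divisible by $KL$, there exist a data matrix with $p=O(\ln n)$ and no ties in any feature, a partition of $\Omega$ into $K$ groups of mass $m$, and $\lambda>0$, with the following properties.
\begin{enumerate}
\item[(a)] All features satisfy $S_j^\theta\le\alpha$.
\item[(b)] For the Euclidean norm, each group is fused at $\lambda$, but $\Omega$ is not fused at $(\kappa-\eta)\lambda$.
\item[(c)] If $\theta=0$, the clusters are exactly the $K$ groups throughout $[\lambda,(\kappa-\eta)\lambda]$.
\end{enumerate}
The same is true with the second constant in \eqref{eq:kappa} and the $\ell_q$ norm for a sufficiently large finite $q$.
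\end{theorem}

The case $\theta=0$, $K=2$ shows that the two fusion bounds in Corollary~\ref{cor2} are also optimal when $\alpha=1/(2L)$. Each feature in that example comes arbitrarily close to equality in \eqref{eq:score}, for both terms of the minimum.

\section{Marginally unimodal features}\label{sec3}

We now turn to the setting named in \cite{BMR}. A distribution on $\mathbb R$ is \emph{unimodal} if its distribution function is convex to the left of some point and concave to the right of it. An atom at the mode is allowed. The next result needs no smoothness, no moments and no condition on the scores, and the features may be arbitrarily dependent.

\begin{theorem}\label{thm3}
Let $x_1,\ldots,x_n$ be independent draws from a distribution on $\mathbb R^p$ with unimodal marginals, and put $\epsilon=\{\ln(p\vee n)/n\}^{1/2}$. With probability at least $1-2/(p\vee n)$, statements (a) and (b) hold simultaneously for criterion \eqref{eq:crit} applied to every subset of the features, and for every $\lambda$.
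\begin{enumerate}
\item[(a)] Let $4\epsilon<\alpha<m$. For any admissible norm, a union of clusters at $\lambda$, each of mass at least $m$, is fused at $(1-4\epsilon/\alpha)^{-2}\kappa\lambda$. Here $\kappa$ is given by \eqref{eq:kappa}, with $\theta=0$ and $M$ the mass of the union.
\item[(b)] For each $\eta>0$ there is $\epsilon_0>0$, depending only on $\eta$, with the following property. If $\epsilon\le\epsilon_0$ and the Euclidean criterion has exactly two clusters at $\lambda$, with masses within $\epsilon_0$ of $1/2$, then $\Omega$ is fused at $(\sqrt7/2+\eta)\lambda$.
\end{enumerate}
Conversely, for each $\eta\in(0,1/4)$ there exist a smooth unimodal density $g$ and, for every even $p$, an equal mixture of two distributions on $\mathbb R^p$, such that all marginals of the mixture have density $g$ and the following holds.
\begin{enumerate}
\item[(c)] If $n\to\infty$ and $p/\ln n\to\infty$, then with probability tending to one the Euclidean criterion recovers the two components exactly, throughout an interval $[\lambda,(\sqrt7/2-\eta)\lambda]$.
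\end{enumerate}
\end{theorem}

Part (c) confirms that the Euclidean criterion can find clusters among marginally unimodal features. Parts (a) and (b) limit the margin with which it does so. The limit cannot be avoided by searching through the subsets of the features.

\section{Discussion}\label{sec4}

Replacing the marginal trees by a uniformly weighted criterion with an admissible norm lowers the separation needed to detect a partition into large clusters by at most a constant factor. Our bounds concern the range of penalty weights and the separation. They do not say that the multivariate merges are small: in the examples with $K=2$, the last Euclidean merge joins two halves of the sample.

Several questions remain. For unimodal marginals and arbitrary partitions into large clusters, Theorem~\ref{thm3} only places the best Euclidean constant between $\sqrt7/2$ and $\sqrt3$. We have not shown that Theorem~\ref{thm1} is optimal when $M<1$ or when $p$ is fixed. Finally, our bounds do not cover norms that fail to be admissible, the pairwise projections in Section~4.3 of \cite{BMR}, or weights that depend on the distances between observations. Such weights are known to change the behavior of the criterion substantially \cite{DM2}.

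\appendix
\section{Proofs}

\subsection{Notation and preliminary facts}

Let $N^*$ be the dual norm of $N$. If $N$ is sign-invariant, then so is $N^*$, and both are nondecreasing in the absolute values of the coordinates.

A \emph{flow} on $A\subset\Omega$ is an array $f_{ik}=-f_{ki}\in\mathbb R^p$, indexed by $i,k\in A$, such that
\[
x_i-\bar x_A=\frac1n\sum_{k\in A}f_{ik},\qquad i\in A.
\]
One example is $f_{ik}=(x_i-x_k)/\mu(A)$. Let $\Lambda(A)$ be the minimum of $\max_{i,k}N^*(f_{ik})$ over all flows on $A$. As a function of the data, $\Lambda(A)$ is a seminorm, and hence continuous. For any vectors $u_i$, antisymmetry gives
\begin{equation}\label{eq:dual}
\sum_{i\in A}\langle x_i-\bar x_A,u_i\rangle=\frac1{2n}\sum_{i,k\in A}\langle f_{ik},u_i-u_k\rangle\le\frac{\Lambda(A)}{2n}\sum_{i,k\in A}N(u_i-u_k).
\end{equation}
Averaging the flow equation over a subset $B\subset A$ gives
\begin{equation}\label{eq:sub}
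N^*(\bar x_B-\bar x_A)\le\{\mu(A)-\mu(B)\}\Lambda(A).
\end{equation}
If $A$ and $B$ partition $\Omega$ and $\delta=\bar x_A-\bar x_B$, then $\bar x_A-\bar x_\Omega=\mu(B)\delta$, and
\begin{equation}\label{eq:two}
N^*(\delta)\le\Lambda(\Omega)\le\max\{\Lambda(A),\Lambda(B),N^*(\delta)\}.
\end{equation}
The first inequality is \eqref{eq:sub}. For the second, extend flows on $A$ and $B$ by setting $f_{ik}=\delta$ for $i\in A$, $k\in B$.

\medskip\noindent\textit{The univariate path.} Consider one feature, indexed in sorted order. We call the value of \eqref{eq:time} at a merge its \emph{time}. For a current cluster $C$, let $R_C$ be the mass below $C$ minus the mass above $C$, and give $C$ the position $\bar x_C-tR_C$ at time $t$. The gap between adjacent positions is $\bar x_{C'}-\bar x_C-t\{\mu(C)+\mu(C')\}$, so the algorithm merges the pair whose gap vanishes first. Since $R_{C\cup C'}$ is the mass-weighted average of $R_C$ and $R_{C'}$, a merge changes no position. Thus the gaps stay nonnegative and the merge times are nondecreasing.

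The clusters \emph{at time $t$} are those present after all merges with times at most $t$. Let $T_{ik}$ be the time at which $i$ and $k$ are joined, with $T_{ii}=0$. The value of $R_C$ for the cluster that contains $i$ at time $t$ is
\[
R_i(t)=\frac1n\sum_{k\in\Omega}\sigma_{ik}(t),\qquad\text{where }\sigma_{ik}(t)=\sgn(i-k)\,\mathbf 1(t<T_{ik}).
\]
The position of $i$ moves continuously from $x_i$ to $\bar x_\Omega$ with velocity $-R_i(t)$. Therefore
\begin{equation}\label{eq:rep}
x_i-\bar x_\Omega=\int_0^\infty R_i(t)\,dt=\frac1n\sum_{k\in\Omega}\sgn(i-k)\,T_{ik}.
\end{equation}

Given $\alpha\in(0,1)$, call a univariate cluster \emph{big} if its mass exceeds $\alpha$. Let $\tau_i$ be the first time at which $i$ belongs to a big cluster. We write $T_{ik,j}$ and $\tau_{ij}$ when the feature has to be specified.

\subsection{Proof of Theorem~\ref{thm1} and Corollaries~\ref{cor1} and~\ref{cor2}}

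We use three lemmas, which are proved in the next subsection.

\begin{lemma}\label{lem:flow}
Let $N$ be admissible, and let $c_1,\ldots,c_n$ minimize \eqref{eq:crit}.
\begin{enumerate}
\item[(i)] Every cluster $A$ at $\lambda$ satisfies $\Lambda(A)\le\lambda$.
\item[(ii)] A set $A$ is fused at $\lambda$ if $\sum_{i\in A}\langle x_i-\bar x_A,c_i\rangle\le\frac{\lambda}{2n}\sum_{i,k\in A}N(c_i-c_k)$. By \eqref{eq:dual}, this holds whenever $\Lambda(A)\le\lambda$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:entry}
Let $A\subset\Omega$ be any set of mass $a>\alpha$, and let $I$ be uniform on $A$. For every feature,
\[
\E\tau_I^2\le\frac{3v(A)}{a^2-\alpha^2},\qquad \E\tau_I\le\frac{2a\,s(A)}{a^2-\alpha^2}.
\]
\end{lemma}

\begin{lemma}\label{lem:core}
If a feature has $S^\theta\le\alpha$, then there is $t_*\ge0$ such that $T_{ik}\le\max(\tau_i,\tau_k,t_*)$ for all $i,k$, and the set $\{i:\tau_i<t_*\}$ has mass at most $\theta$.
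\end{lemma}

\noindent\textit{Theorem~\ref{thm1}.} By Lemma~\ref{lem:flow}(i), $U$ is a disjoint union of sets $A$ with $\mu(A)\ge m$ and $\Lambda(A)\le\lambda$. We call these sets groups, and we use nothing else about them. The idea is that the marginal merge times form a flow on $U$, whose size Lemmas~\ref{lem:entry} and~\ref{lem:core} control.

\medskip\noindent\textit{Step 1: entry times within a group.} Let $A$ be a group of mass $a$, let $f$ be an optimal flow on it, and let $I,I'$ be independent and uniform on $A$. In the Euclidean case, put $V=\sum_jv_j(A)$. Inequality \eqref{eq:dual} with $u_i=x_i$ gives
\[
V\le\frac{a\lambda}2\,\E\|x_I-x_{I'}\|_2\le\frac{a\lambda}{2}\sqrt{2V},
\]
and so
\begin{equation}\label{eq:var}
\sum_jv_j(A)\le a^2\lambda^2/2.
\end{equation}
For an admissible norm, $s_j(A)\le a\,\E|f_{II',j}|$ for every $j$. Monotonicity and convexity of $N^*$ give $N^*\{s(A)\}\le a\lambda$. Let $w_A\in\mathbb R^p$ have coordinates $\E\tau_{Ij}$. In the two cases, Lemma~\ref{lem:entry} yields, respectively,
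\begin{equation}\label{eq:budget}
\sum_j\E\tau_{Ij}^2\le\frac{3\lambda^2}{2(1-\alpha^2/m^2)},\qquad N^*(w_A)\le\frac{2\lambda}{1-\alpha^2/m^2}.
\end{equation}

\noindent\textit{Step 2: a flow on $U$.} Fix a feature and use its sorted order. For $i\in U$, put $o_i=n^{-1}\sum_{l\notin U}\sgn(i-l)T_{il}$. By \eqref{eq:rep},
\[
f_{ik}=\sgn(i-k)T_{ik}+(o_i-o_k)/M
\]
is a flow on $U$ for this feature. We have $\sigma_{il}(t)=\sigma_{kl}(t)$ for $t\ge T_{ik}$, so $|o_i-o_k|\le2(1-M)T_{ik}$. Collecting the features, we obtain a flow on $U$ with
\begin{equation}\label{eq:flowU}
|f_{ik,j}|\le\frac{2-M}{M}\,T_{ik,j}.
\end{equation}

\noindent\textit{Step 3: averaging the merge times.} From now on $I,I',I''$ are independent and uniform on $U$. Put $\rho=\theta/(M-\theta)$, so that $\Gamma=(2+\rho)/(1-\alpha^2/m^2)$. We claim that, for every feature, every pseudometric $d$ on $U$ and $r\in\{1,2\}$,
\begin{equation}\label{eq:key}
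\E\{T_{II'}^r\,d(I,I')\}\le\E\bigl\{(\tau_I^r+\tau_{I'}^r+\rho\,\E\tau_I^r)\,d(I,I')\bigr\}.
\end{equation}
Take $t_*$ from Lemma~\ref{lem:core}. Let $G=\{i\in U:\tau_i<t_*\}$ and $\pi=\Pr(I\in G)\le\theta/M$. Then
\[
T_{ik}^r\le\tau_i^r+\tau_k^r+t_*^r\,\mathbf 1(i,k\in G).
\]
Write $\bar d=\E\, d(I,I')$ and $d_G=\E\{d(I,I')\mathbf 1(I,I'\in G)\}$. Apply the triangle inequality through $I''$ on the event $\{I,I'\in G,\ I''\notin G\}$. This gives
\[
(1-\pi)d_G\le2\pi\,\E\{d(I,I'')\mathbf 1(I\in G,\,I''\notin G)\}\le\pi(\bar d-d_G).
\]
Hence $d_G\le\pi\bar d$. Also $\E\tau_I^r\ge(1-\pi)t_*^r$, so $\pi t_*^r\le\rho\,\E\tau_I^r$. This proves \eqref{eq:key}.

\medskip\noindent\textit{Step 4: fusion.} Let $c$ be the minimizer at weight $\kappa\lambda$, and put $D=N(c_I-c_{I'})$. Since $\kappa\ge1$, Lemma~\ref{lem:flow}(ii) shows that $c$ is constant on each group. By the same lemma and the identity in \eqref{eq:dual}, it suffices to prove that
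\begin{equation}\label{eq:goal}
\E\langle f_{II'},c_I-c_{I'}\rangle\le\kappa\lambda\,\E D.
\end{equation}

In the Euclidean case, use \eqref{eq:key} with $r=2$ and $d(i,k)=\|c_i-c_k\|_2$, and sum over the features. The variable $D$ depends only on the groups of $I$ and $I'$. Conditioning on these groups and using \eqref{eq:budget}, we get
\[
\E\bigl(\|T_{II'}\|_2^2\,D\bigr)\le\tfrac32\Gamma\lambda^2\,\E D.
\]
The Cauchy--Schwarz inequality then gives $\E(\|T_{II'}\|_2\,D)\le(3\Gamma/2)^{1/2}\lambda\,\E D$. With \eqref{eq:flowU}, this proves \eqref{eq:goal}.

For an admissible norm, apply \eqref{eq:key} to feature $j$ with $r=1$ and $d(i,k)=|c_{ij}-c_{kj}|$. Let $A(i)$ be the group of $i$, and let $|\cdot|$ act on vectors coordinatewise. The same conditioning gives
\[
\E\langle T_{II'},|c_I-c_{I'}|\rangle\le\E\bigl\langle w_{A(I)}+w_{A(I')}+\rho\,\E w_{A(I)},\,|c_I-c_{I'}|\bigr\rangle\le2\Gamma\lambda\,\E D.
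\]
Again \eqref{eq:goal} follows from \eqref{eq:flowU}. \hfill$\Box$

\medskip\noindent\textit{Corollary~\ref{cor1}.} Call the original clusters groups. Each is translated as a whole, so it still has $\Lambda(A)\le\lambda$ in the new data. Suppose that all the new scores are at most $\alpha$. The preceding proof shows that the new sample is fused at $\kappa\lambda$. By Lemma~\ref{lem:flow}(i), it carries a flow bounded by $\kappa\lambda$.

For each pair of distinct groups $A,B$, replace this flow on $A\times B$ by its average over $A\times B$, divided by $\kappa$. Within each group, use a flow bounded by $\lambda$. The result is a flow on $\Omega$ for the original data, bounded by $\lambda$. The original sample is then fused at $\lambda$, a contradiction. \hfill$\Box$

\medskip\noindent\textit{Corollary~\ref{cor2}.} Fix a feature with $S^{1/2}\le\alpha<1/2$. Let $I$ and $I'$ be independent and uniform on $A$ and $B$, respectively. Averaging \eqref{eq:rep} over $A$ shows that $|\delta_j|\le\E T_{II'}$. For all $t\ge0$,
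\[
\Pr(T_{II'}>t)\le\Pr(\tau_I>t)+\Pr(\tau_{I'}>t).
\]
For $t\ge t_*$ this follows from Lemma~\ref{lem:core}. For $t<t_*$, the right side equals $2\mu\{i:\tau_i>t\}$, which is at least $1$ by the same lemma. Hence
\begin{equation}\label{eq:halves}
|\delta_j|^r\le\E\tau_{Ij}^r+\E\tau_{I'j}^r,\qquad r=1,2.
\end{equation}
Taking $\alpha=S_j^{1/2}$ and applying Lemma~\ref{lem:entry} gives \eqref{eq:score}, which is trivial when the score is $1/2$. If $A$ and $B$ are the clusters at $\lambda$, then \eqref{eq:halves} and \eqref{eq:budget} bound $N^*(\delta)$ by the stated penalty weights. Now use \eqref{eq:two} and Lemma~\ref{lem:flow}. \hfill$\Box$

\subsection{Proof of Lemmas~\ref{lem:flow}--\ref{lem:core}}

\noindent\textit{Lemma~\ref{lem:flow}.} The optimality conditions read $x_i-c_i=n^{-1}\sum_kf_{ik}$, with $f_{ik}=-f_{ki}\in\lambda\,\partial N(c_i-c_k)$. In particular, $N^*(f_{ik})\le\lambda$. Let $A$ be a cluster. For $k\notin A$, differentiability implies that $f_{ik}$ is the same for all $i\in A$. Subtracting the average of the conditions over $A$ proves (i).

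For (ii), replace the $c_i$ with $i\in A$ by their mean $\bar c$. By convexity, the penalty between $A$ and its complement does not increase. The remaining terms of \eqref{eq:crit} decrease by
\[
\sum_{i\in A}\|c_i-\bar c\|_2^2-2\sum_{i\in A}\langle x_i-\bar x_A,c_i\rangle+\frac\lambda n\sum_{i,k\in A}N(c_i-c_k)\ \ge\ \sum_{i\in A}\|c_i-\bar c\|_2^2.
\]
Optimality forces the last sum to vanish. \hfill$\Box$

\medskip\noindent\textit{Lemma~\ref{lem:entry}.} Define
\[
R_i^A(t)=\frac1n\sum_{k\in A}\sigma_{ik}(t),\qquad y_i=\int_0^\infty R_i^A(t)\,dt.
\]
Clusters are intervals of indices, so $\sigma_{ik}(t)$ is nondecreasing in $i$. By \eqref{eq:rep}, both $y_i$ and $x_i-y_i$ are nondecreasing in $i$.

Let $W$ be uniform on $(-1,1)$, and realize $I$ as the element of $A$ of rank $\lceil|A|(W+1)/2\rceil$. Let $\mathcal F_t$ be the $\sigma$-field generated by the cluster containing $I$ at time $t$. These $\sigma$-fields decrease with $t$. The atoms of $\mathcal F_t$ are intervals of lengths $2\pi_C$, where $\pi_C=|C\cap A|/|A|$ and $C$ ranges over the clusters at time $t$. Moreover,
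\[
R_I^A(t)=a\,\E(W\mid\mathcal F_t).
\]
For $s\le t$, it follows that
\[
\E\{R_I^A(s)R_I^A(t)\}=\E\{R_I^A(t)^2\}=\frac{a^2}3\sum_C\pi_C(1-\pi_C^2)\ge\frac{a^2-\alpha^2}{3}\Pr(\tau_I>t).
\]
The last step keeps only the clusters that are not big, for which $\pi_C\le\alpha/a$. Integrating over $s$ and $t$, and using $\E y_I=0$, we get
\[
\var(y_I)\ge\frac{a^2-\alpha^2}{3}\int_0^\infty2t\Pr(\tau_I>t)\,dt=\frac{a^2-\alpha^2}{3}\,\E\tau_I^2.
\]
Nondecreasing functions of $W$ have nonnegative covariance, so $v(A)\ge\var(y_I)$. This is the first bound.

For the same reason, $s(A)\ge\E(x_I\sgn W)\ge\E(y_I\sgn W)$. Let $C$ be a cluster whose atom has endpoints $-u\le0\le u'$. Direct calculation gives
\[
\E\{R_I^A(t)\sgn W\}=\frac a2(1-uu')\ge\frac a2(1-\pi_C^2).
\]
If $C$ is big, then $1-\pi_C^2\ge1-\pi_C\ge\Pr(\tau_I>t)$. Otherwise $1-\pi_C^2\ge1-\alpha^2/a^2$. In both cases $1-\pi_C^2\ge(1-\alpha^2/a^2)\Pr(\tau_I>t)$. Integrating over $t$ gives the second bound. \hfill$\Box$

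\medskip\noindent\textit{Lemma~\ref{lem:core}.} If two big clusters are present at some stage, then a later merge joins two big clusters. If no merge joins two big clusters, there is thus never more than one, and we take $t_*=0$.

Otherwise, let $t_*$ be the time of the last such merge, and let $C$ be the cluster that it creates. Since $S^\theta\le\alpha$, we have $\mu(C)<\theta$. From this merge onward there is exactly one big cluster. Hence $\{i:\tau_i<t_*\}\subset C$, and $i$ and $k$ lie in the same cluster at time $\max(\tau_i,\tau_k,t_*)$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm2}}

\noindent\textit{Step 1: prescribing a tree.} Take any ordering of $\Omega$, any sequence of $n-1$ merges of adjacent clusters, and times $0<t_1<\cdots<t_{n-1}$. Define $R_i(t)$ from these partitions, and set $x_i=\int_0^\infty R_i(t)\,dt$. If $C$ is a prescribed cluster at time $t$ and $s\le t$, the average of $R_i(s)$ over $i\in C$ equals $R_C$. Hence
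\[
\bar x_C-tR_C=\int_t^\infty R_i(s)\,ds,\qquad i\in C.
\]
The gap between adjacent clusters is therefore positive until the prescribed time at which they are joined, and it vanishes at that time. So the $x_i$ are distinct, and the algorithm performs exactly the prescribed merges.

Given an ordered partition of $\Omega$ into blocks, define its \emph{block vector}: entry $i$ is the mass of the blocks before that of $i$, minus the mass of the blocks after it. First build each block by adding one observation at a time, at times near $0$. Then join adjacent blocks in any chosen order, at times near $1$. This gives a feature that is arbitrarily close to the block vector and has the chosen tree.

\medskip\noindent\textit{Step 2: flows on a group.} Fix groups $A_1,\ldots,A_K$ of mass $m$. In each block vector below, a group either lies within one block or is \emph{split}, which means that it is divided uniformly at random into $L$ consecutive blocks of mass $\alpha$. A group that is not split carries the zero flow.

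On a split group, the deviations $e_i$ from the group mean take the values $m(2l-1-L)/L$, $1\le l\le L$, equally often. As $L$ is odd, their mean square is $m^2(1-L^{-2})/3$ and their mean absolute value is $\bar e=m(1-L^{-2})/2$. With $e_i^\pm$ denoting positive and negative parts, both of the following arrays are flows on the group:
\[
f^{(2)}_{ik}=\frac{e_i-e_k}{m},\qquad f^{(1)}_{ik}=\frac{2(e_i^+e_k^--e_i^-e_k^+)}{m\bar e}.
\]
They are bounded uniformly in $n$. For fixed $i\ne k$, as $n\to\infty$,
\[
\E|f_{ik}^{(r)}|^r\to\beta_r,\qquad\text{where }\beta_2=\tfrac23(1-L^{-2}),\quad\beta_1=\tfrac12(1-L^{-2}).
\]
We compute $\Lambda$ with $N^*=\|\cdot\|_r$, taking $r=2$ for the Euclidean statement and $r=1$ for the other. In both cases the constant to be approached satisfies
\begin{equation}\label{eq:target}
\kappa^r=\frac{2-\theta}{(1-\theta)\beta_r}.
\end{equation}

\noindent\textit{Step 3: the case $\theta=0$.} For each $l$, let $\mathcal P_l$ be a family of $p_0$ independent block vectors in which $A_l$ is split and placed first, while all other observations form one block. Multiply these vectors by $p_0^{-1/r}$. Choose the tree in which the large block absorbs the blocks of mass $\alpha$ one by one. Its score is $S^0=\alpha$.

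Use $\mathcal P_1,\ldots,\mathcal P_K$ as the features, and fix $\eta'>0$. By Hoeffding's inequality and a union bound over the pairs $(i,k)$, some realization with $p_0=O(\ln n)$ satisfies
\begin{equation}\label{eq:within}
\Lambda(A_l)^r<\beta_r+\eta'\qquad\text{for all }l.
\end{equation}

Let $V$ be a union of $K'\ge2$ groups. For $i\in A_l$, let $u_i$ equal $-p_0^{1/r-1}$ on the features in $\mathcal P_l$, and $0$ elsewhere. In those features, the mean of $A_l$ is $p_0^{-1/r}$ below the mean of every other group. The left side of \eqref{eq:dual}, with $A=V$, therefore equals $|V|(1-1/K')$. Also $N(u_i-u_k)=2^{1-1/r}$ when $i$ and $k$ lie in different groups. It follows that $\Lambda(V)\ge2^{1/r}/\mu(V)$, and so
\begin{equation}\label{eq:between0}
\Lambda(V)^r\ge2.
\end{equation}

\noindent\textit{Step 4: the case $\theta>0$.} Let $h$ be the largest integer with $h/K<\theta$. For large $K$ we have $1\le h\le K-1$. Put $\omega=(K-1)/(K-h)$.

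Define a family $\mathcal P_0$ of $p_0$ independent block vectors as follows. Place $A_1$ first, followed by the other groups in uniformly random order. Make each of the first $h$ groups a single block, and split the remaining groups. Multiply these vectors by $(\omega/p_0)^{1/r}$. In the tree, first join the $h$ unsplit groups. Their total mass is below $\theta$, so these merges do not count. Then absorb the blocks of mass $\alpha$ one by one. The score is $S^\theta=\alpha$.

Use $\mathcal P_0$ and $\mathcal P_1$ as the features. The group $A_1$ is split only in $\mathcal P_1$. Every other group is split only in $\mathcal P_0$, with probability $1/\omega$ in each feature. Thus \eqref{eq:within} again holds for some realization. Before scaling, the mean of $A_1$ lies $1-m$ below the overall mean in every feature. By \eqref{eq:sub},
\begin{equation}\label{eq:between1}
\Lambda(\Omega)^r\ge1+\omega,
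\end{equation}
and $1+\omega\to(2-\theta)/(1-\theta)$ as $K\to\infty$.

\medskip\noindent\textit{Step 5: conclusion.} Replace the block vectors by nearby features with the chosen trees, as in Step~1. Positive scaling does not change a tree. If $r=1$, also pass from $N=\|\cdot\|_\infty$ to the admissible norm $\|\cdot\|_q$, whose dual lies between $p^{-1/q}\|\cdot\|_1$ and $\|\cdot\|_1$. Both changes affect the values of $\Lambda$ arbitrarily little.

Take $\lambda=(\beta_r+\eta')^{1/r}$. By \eqref{eq:within} and Lemma~\ref{lem:flow}(ii), each group is fused at every weight from $\lambda$ onward. By Lemma~\ref{lem:flow}(i), a set $V$ cannot be a cluster at a weight below $\Lambda(V)$. For small $\eta'$, comparing \eqref{eq:between0} and \eqref{eq:between1} with \eqref{eq:target} completes the proof. \hfill$\Box$

\medskip
The example in the Introduction consists of two block vectors. In each, one half of the sample is divided into singletons and placed first, and the other half is a block. Step~1 gives scores equal to $1/n$. Each half carries the flow $\sgn(i-k)$ along its segment, which has size $1$, and $\Lambda(\Omega)=\sqrt2$ by \eqref{eq:two}.

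\subsection{Proof of Theorem~\ref{thm3}}

We use two more lemmas, proved in the next subsection. For a given feature, let $F$ and $F_n$ be the population and empirical distribution functions.

\begin{lemma}\label{lem:uni}
If $F$ is unimodal, $\|F_n-F\|_\infty\le\epsilon$ and $\alpha>4\epsilon$, then $T_{ik}\le(1-4\epsilon/\alpha)^{-2}\max(\tau_i,\tau_k)$ for all $i,k$.
\end{lemma}

\begin{lemma}\label{lem:seven}
If $Z$ is unimodal with median $0$ and finite variance, then $(\E|Z|)^2\le\frac79\var(Z)$.
\end{lemma}

Massart's inequality \cite{Mas} states that $\Pr(\|F_n-F\|_\infty>\epsilon)\le2\exp(-2n\epsilon^2)$. Hence, with probability at least $1-2/(p\vee n)$, every feature satisfies $\|F_n-F\|_\infty\le\epsilon$. We prove (a) and (b) on this event.

\medskip\noindent\textit{Part (a).} The proof of Theorem~\ref{thm1} uses the scores only through \eqref{eq:key}. Lemma~\ref{lem:uni} gives \eqref{eq:key} with $\rho=0$ and an extra factor $(1-4\epsilon/\alpha)^{-2r}$ on the right. The rest of the proof is unchanged.

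\medskip\noindent\textit{Part (b).} Let $A$ and $B$ be the clusters, with $a=\mu(A)$ and $\delta=\bar x_A-\bar x_B$. Take $\epsilon_0<1/4$. Fix a feature $j$, with population and empirical quantile functions $Q$ and $Q_n$, sample mean $\bar x$ and sample variance $v=v_j(\Omega)$. We may assume that $Q(1/2)=0$ and, by exchanging $A$ and $B$ for this feature, that $\delta_j\ge0$.

Let $Z$ be the value of $Q$ at a uniform point of $(\epsilon_0,1-\epsilon_0)$. It is bounded and unimodal, with median $0$. Every upper or lower tail probability of $F_n$ is at least $1-2\epsilon_0$ times the corresponding tail probability of $Z$. Hence
\[
v\ge(1-2\epsilon_0)\,\E(Z-\bar x)^2\ge(1-2\epsilon_0)\var(Z).
\]
Next, use $Q(u-\epsilon_0)\le Q_n(u)\le Q(u+\epsilon_0)$ for $2\epsilon_0<u<1-2\epsilon_0$, and the Cauchy--Schwarz inequality on the two remaining intervals. With Lemma~\ref{lem:seven}, this gives
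\[
2\int_{1/2}^1(Q_n-\bar x)=\int_{1/2}^1Q_n-\int_0^{1/2}Q_n\le(1-2\epsilon_0)\,\E|Z|+2\sqrt{\epsilon_0v}\le\Bigl(\frac{\sqrt7}3+2\sqrt{\epsilon_0}\Bigr)\sqrt v.
\]
Moreover,
\[
a(1-a)\delta_j\le\int_{1-a}^1(Q_n-\bar x)\le\int_{1/2}^1(Q_n-\bar x)+\sqrt{\epsilon_0v}.
\]
Combining the two displays and decomposing $v$, we obtain
\[
4a^2(1-a)^2\delta_j^2\le\Bigl(\frac{\sqrt7}{3}+4\sqrt{\epsilon_0}\Bigr)^2\bigl\{a(1-a)\delta_j^2+a\,v_j(A)+(1-a)v_j(B)\bigr\}.
\]
Thus $\delta_j^2\le\{7+o(1)\}\{v_j(A)+v_j(B)\}$, where $o(1)$ depends only on $\epsilon_0$ and tends to zero with it. Summing over the chosen features and using \eqref{eq:var} gives $\|\delta\|_2^2\le\{7/4+o(1)\}\lambda^2$. The claim follows from \eqref{eq:two} and Lemma~\ref{lem:flow}.

\medskip\noindent\textit{Part (c).} Let $G_1$ be the equal mixture of a point mass at $0$ and the uniform distribution on $[0,1]$. Let $G_2$ be uniform on $[1,3]$. Their means differ by $7/4$, and their variances sum to $5/48+1/3=7/16$. Their equal mixture has an atom at $0$ and constant density on $(0,3)$, so it is unimodal.

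Convolve both with a centered normal distribution of variance $\zeta$. The density $g$ of the resulting equal mixture is smooth. It is unimodal because convolution with a log-concave density preserves unimodality \cite{Ibr}.

In the first component on $\mathbb R^p$, the coordinates are independent, the first $p/2$ follow the smoothed $G_1$, and the rest follow the smoothed $G_2$. In the second component the roles are exchanged. All marginals of the mixture have density $g$.

Let $A$ and $B$ be the observations from the two components. Their masses tend to $1/2$. Since $p/\ln n\to\infty$, Bernstein's inequality and a union bound give
\[
\|x_i-x_k\|_2^2=p\{7/16+2\zeta+o_P(1)\},
\]
uniformly over distinct $i,k$ from the same component. The flows $(x_i-x_k)/\mu(A)$ and $(x_i-x_k)/\mu(B)$ show that
\[
\max\{\Lambda(A),\Lambda(B)\}^2\le p\{7/4+8\zeta+o_P(1)\}.
\]
Projecting $\bar x_A-\bar x_B$ on the difference of the component means, and using \eqref{eq:two}, gives $\Lambda(\Omega)^2\ge p\{49/16-o_P(1)\}$. The ratio of the two constants tends to $7/4$ as $\zeta\to0$. Choosing $\zeta$ small and applying Lemma~\ref{lem:flow} completes the proof. \hfill$\Box$

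\subsection{Proof of Lemmas~\ref{lem:uni} and~\ref{lem:seven}}

\noindent\textit{Lemma~\ref{lem:uni}.} For a univariate cluster $C$ at time $t>0$, let $J_t(C)$ be the open interval with center $\bar x_C$ and radius $t\mu(C)$. At a given time these intervals are disjoint, because the gaps are nonnegative. In \eqref{eq:rep}, the terms with $k\notin C$ are the same for all $i\in C$, so $\Lambda(C)\le t$. By \eqref{eq:sub}, the mean of any $B\subset C$ lies in $J_t(C)$, at distance at least $t\mu(B)$ from both ends. In particular, the observations in $J_t(C)$ are exactly those of $C$.

Let $C$ have mass $w>\alpha$, let $t'>(1-4\epsilon/\alpha)^{-2}t$, and let $C'\supset C$ be the cluster at time $t'$. By the preceding paragraph, $J_t(C)\subset J_{t'}(C')$. We show that $J_{t'}(C')$ contains a fixed mode of $F$. By disjointness, all the big clusters at time $t$ then lie in one cluster at time $t'$, and the lemma follows on letting $t$ decrease to $\max(\tau_i,\tau_k)$.

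Suppose that the left end $\ell$ of $J_{t'}(C')$ is at or to the right of the mode; the other case is symmetric. Then $F$ has a nonincreasing density on $(\ell,\infty)$. The interval $J_t(C)$ has length $2tw$ and probability at least $w-2\epsilon$. For $0\le u\le w$, the interval $(\ell,\ell+2tu)$ therefore has probability at least $u-2\epsilon$, and empirical mass at least $u-4\epsilon$.

Let $B$ be the set of observations in $(\ell,\ell+2tw)$. Then $B\subset C'$, and its mass $b$ is at least $z=w-4\epsilon>0$. Consequently,
\[
t'b^2\le b(\bar x_B-\ell)\le2t\int_0^w\{b-(u-4\epsilon)^+\}\,du=t(2bw-z^2)\le t\,\frac{b^2w^2}{z^2}.
\]
This gives $t'\le(1-4\epsilon/w)^{-2}t$, a contradiction. \hfill$\Box$

\medskip\noindent\textit{Lemma~\ref{lem:seven}.} By normal smoothing and a passage to the limit, we may assume that $Z$ has a continuous unimodal density $\varphi$. By reflection, we may assume that the mode is at most $0$. Let $Y_\pm$ have densities $2\varphi(\pm x)$ on $(0,\infty)$ and variances $v_\pm$. Scale so that $\E Y_+=1$, and put $y=\E Y_-$. Then
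\[
\E|Z|=\frac{1+y}2,\qquad\var(Z)=\frac{v_++v_-}{2}+\frac{(1+y)^2}{4}.
\]
It therefore suffices to show that $7(v_++v_-)\ge(1+y)^2$.

The density of $Y_+$ is nonincreasing, so its law is a mixture of uniform laws on intervals $(0,x)$. Hence $v_+\ge1/3$ and $2\varphi(0)\ge1/2$. For any level at most $1/2$, the set on which the density of $Y_-$ reaches that level is thus an interval starting at $0$.

If $y>1$, let $Y_*$ be uniform on $(0,2y)$. If $y\le1$, write $y=z-z^2/4$ with $0<z\le2$, and let $Y_*$ have density $1/2$ on $(0,z)$ and its remaining mass at $z$. In both cases $\E Y_*=y$, and $\Pr(Y_-\le x)-\Pr(Y_*\le x)$ is first nonnegative and then nonpositive. Therefore $v_-\ge\var(Y_*)$.

In the first case, $7(v_++v_-)\ge7(1+y^2)/3\ge(1+y)^2$. In the second, $\var(Y_*)=z^3/6-z^4/16$, and
\[
7\Bigl(\frac13+\frac{z^3}6-\frac{z^4}{16}\Bigr)-\Bigl(1+z-\frac{z^2}4\Bigr)^2=\frac{(z-1)^2(8+4z-3z^2)}{6}\ge0.
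\]
This completes the proof. \hfill$\Box$

\end{document}
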